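# Online Learning to Rank after Corruption: The Exact Recovery Exponent of Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank is often modeled as a cascading bandit, and click fraud as corruption of its feedback. Existing guarantees bound total regret by the amount of corruption. We ask how long the damage lasts once the fraud has stopped. Suppose the first $C$ rounds are corrupted, with $C$ unknown, and let $H$ count the suboptimal lists shown afterwards. For every algorithm with the optimal regret constant on clean data, $H/C$ has a power-law tail, and we determine the best possible exponent. Against arbitrary attacks it is $\log(1-\mu_{(d)})/\log(1-\mu_{(d+1)})$, where $\mu_{(i)}$ is the $i$-th largest click probability and $d$ is the list length. Against a stationary attack that leaves its promoted list untouched, it is a sum of Kullback–Leibler ratios, one for each item outside that list. One algorithm, CascadeAudit, attains all these exponents together with the optimal clean constant. For stationary attacks its tail carries a correction factor $\exp((\log x)^{1/2+o(1)})$, which we prove unavoidable. The exponent of CascadeKL-UCB can be smaller than ours by a factor arbitrarily close to $K-d$, where $K$ is the number of items.

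## 1 Introduction

A recommender shows a short list of items and improves it using the clicks it receives. In the cascade model, the user reads from the top and clicks the first attractive item [1, 2]. Fake clicks and fake impressions can steer such a system to a poor list, which has motivated corruption-robust ranking algorithms [3, 4, 5].

Fraud campaigns end, but the learner is not told when. Ghaffari et al. [5] place all corruption at the start of their experiments and examine how fast each method converges afterwards. They attribute the speed of their method, M²UCB-V, to its updating in every round, and the slowness of an epoch-based competitor to its delayed updates. Their regret bounds, like others in this area, do not identify how fast recovery can be.

**Contributions.** We answer the following question. *If a ranker is optimal on clean data, how quickly can it recover from an attack that has ended?*

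*Algorithm design.* CascadeAudit commits to a list after a short estimation step. It then audits all items at roughly geometric times, checking whether each still behaves as estimated. A suspicious audit is followed at once by another, and persistent suspicion causes a restart. A schedule on dyadic intervals makes up for false alarms without leaving any long period under-sampled.

*Theoretical guarantees.* Let $\mathrm{kl}$ be the Bernoulli relative entropy. Suppose the attack makes the click probabilities look like $\nu$ instead of $\mu$, while leaving unchanged the items of the list $S^*(\nu)$ that it promotes. The best achievable recovery tail is

$$
\Pr(H>xC)=x^{-\rho(\nu,\mu)+o(1)},\qquad \rho(\nu,\mu)=\sum_{k\notin S^*(\nu)}\frac{\mathrm{kl}(\nu_k,\mu_k)}{\mathrm{kl}(\nu_k,\nu_{(d)})}. \tag{1}
$$

Every altered item contributes, including items that are suboptimal both during and after the attack. Against arbitrary attacks the best exponent is

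$$
\rho_*(\mu)=\frac{\log(1-\mu_{(d)})}{\log(1-\mu_{(d+1)})}>1. \tag{2}
$$

Theorem 1 gives the upper bounds and Theorem 2 the matching lower bounds. Theorem 3 shows that the second-order term is also of the right order. To our knowledge these results are new even for ordinary bandits, where $d=1$.

### 1.1 Related Work

| Algorithm | Clean regret | Corruption covered | Recovery exponent |
|---|---|---|---|
| CascadeKL-UCB [1] | $O(\log T)$ | none | under suppression, at most one term of (1) (Proposition 1) |
| PIE [2] | optimal constant | none | not studied |
| M²UCB-V, as stated in [5] | $O(K\log T/\Delta)$ | budget $C$, cost $O(KC)$ | not studied |
| PES [6] (Gaussian, $d=1$) | optimal constant | action-blind budget $C$, cost $O(C)$ | not studied |
| CascadeAudit | optimal constant | any attack on the first $C$ rounds, cost $O(C+\log T)$ | optimal: (1) and (2) |

*Cascading bandits.* The model is due to Kveton et al. [1] and Combes et al. [2]. The latter found the optimal regret constant and attained it by exploring in the top position, as we do. Exploring at estimated optimal rates goes back at least to Graves and Lai [7].

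*Bandits with adversarial corruption.* The corruption model originates with Lykouris et al. [8], and Gupta et al. [9] made its cost additive. Ranking versions appear in [3, 4, 5]. Jin and Zhou [6] recently combined the exact Lai–Robbins constant with an additive corruption cost for Gaussian arms. Through Markov's inequality, an additive bound gives a recovery tail of order $1/x$. We find the exact exponent.

*Regret tails and change detection.* The closest result is that of Fan and Glynn [10], who study the regret tail of asymptotically optimal algorithms on clean data. Their Bernoulli exponent is (2) with $d=1$, and our argument also uses the ratio of divergences that they identified. Their tail describes rare bad luck. Ours describes a delay of order $C$ that follows an attack with constant probability. Our lower bound sharpens an idea of Garivier and Moulines [11]: a learner that explores little is slow to notice a change. It uses the data-processing method of [12]. Testing over all recent windows is standard in change detection [13], and abandoning a model after a failed consistency test appears in [14].

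## 2 Problem Setting

### 2.1 Cascading Bandits

There are $K$ items. In round $t\le T$ the learner shows an ordered list $S(t)$ of $d<K$ distinct items. Independent bits $X_k(t)\sim\mathrm{Ber}(\mu_k)$ are drawn. The learner sees the bits of the listed items up to and including the first one. The expected reward is $1-\prod_{k\in S(t)}(1-\mu_k)$. The learner knows $T$, and we write $L=\log T$.

Let $\Theta$ be the set of vectors in $(0,1)^K$ with distinct entries, and take $\mu\in\Theta$. Let $S^*(\mu)$ be the set of the $d$ best items. The regret $\mathrm{Reg}(T)$ is the expected total loss of reward relative to $S^*(\mu)$. A round is *bad* if the set shown is not $S^*(\mu)$. A bad round costs at most one and at least a positive constant depending on $\mu$. Put

$$
\Delta_k=\mu_{(d)}-\mu_k,\qquad \pi=\prod_{i<d}(1-\mu_{(i)}),\qquad c^*(\mu)=\pi\sum_{k\notin S^*(\mu)}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_{(d)})}.
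$$

An algorithm is *efficient* if $\mathrm{Reg}(T)\le(c^*(\mu)+o(1))L$ on every uncorrupted $\mu\in\Theta$. This constant is optimal [2].

### 2.2 Adversarial Corruption Model

An *attack of length $C$* replaces $X(t)$ by an arbitrary binary vector in each round $t\le C$, and changes nothing afterwards. The adversary may know $\mu$, the history, $S(t)$ and $X(t)$. The corruption level in the sense of [4, 5] is at most $C$. The learner does not know $C$. Let $H$ be the number of bad rounds in $(C,T]$.

A *disguise* is a vector $\nu\in[0,1)^K$ with $\nu_{(d)}>\nu_{(d+1)}$ and $S^*(\nu)\ne S^*(\mu)$. The corresponding attack replaces $X(t)$ by fresh independent bits with means $\nu$. The disguise is *hidden* if $\nu_k=\mu_k$ for all $k\in S^*(\nu)$, and *visible* otherwise. Suppressing all clicks outside a suboptimal target list is a hidden disguise. Inverting all bits, as in the experiments of [5], is a visible one whenever no $\mu_k$ equals $1/2$.

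The *recovery tail* is

$$
F_\mu(x)=\limsup_{T\to\infty}\ \max_{L^2\le C\le T}\ \sup_{\text{attacks of length }C}\Pr(H>xC).
$$

We define $F_{\nu,\mu}(x)$ in the same way, with the attack fixed to be the disguise $\nu$. The restriction $C\ge L^2$ makes routine exploration negligible compared with $C$.

Constants $c,c_1,\dots$ and those in $O(\cdot)$ may depend on $K$, $\mu$, $\nu$ and fixed auxiliary parameters. They never depend on $T$, $C$ or $x$. Throughout, $T$ is sufficiently large.

## 3 The CascadeAudit Algorithm

The parameters are

$$
B=\lceil L^{1/4}\rceil,\quad \varepsilon=L^{-1/16},\quad G=L^{2/3},\quad J=\lceil L+G\rceil,\quad g(n)=\tfrac12\log(2000Kn^6).
$$

To *probe* an item is to show it in the top position and record its bit. Once a set $A$ has been selected, a probe of $k\in A$ shows $A$. A probe of $k\notin A$ shows $k$ in place of the item of $A$ with the lowest estimate.

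A *dyadic interval* is a set $D=\{j2^m+1,\dots,(j+1)2^m\}$ with integers $j,m\ge0$. Its *capacity* is $\mathrm{cap}(D)=|D|+\sqrt{|D|}$.

**Algorithm 1 (CascadeAudit).** Repeat the following *phase*, discarding all earlier data each time.

1. Probe each item $B$ times. Let $r$ be the vector of empirical means, called the *reference*. Let $A$ be its top $d$ items, with ties broken by index, and let $\theta=\min_{k\in A}r_k$.
2. Set $b_k=B$ for $k\in A$, and $b_k=\min\{B,\,1/\mathrm{kl}(r_k,\theta)\}$ for $k\notin A$. Set $u_0=0$.
3. For $i=1,\dots,J$:
   - **Audit.** Probe each item $k$ exactly $\lfloor ib_k\rfloor-\lfloor(i-1)b_k\rfloor$ times.
   - **Test.** Call audit $i$ *calm* if the following holds for every $n\le i$ and every $k$. If the last $n$ audits probed $k$ a total of $m$ times and saw $s$ clicks, then $|s-mr_k|\le\varepsilon m+\sqrt{m\,g(n)}$.
   - **Advance the clock.** Set $u_i=u_{i-1}+\omega_i$, where $\omega_i=0$ if the audit is not calm, and otherwise
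   $$\omega_i=\min_{D\ni i}\Big(\mathrm{cap}(D)-\sum_{j\in D,\ j<i}\omega_j\Big).$$
   - **Exploit.** Show $A$ for $\lfloor e^{u_i}\rfloor-\lfloor e^{u_{i-1}}\rfloor$ rounds.
   - **Restart rule.** If $u_i<i-G$, end the phase.

We use $1/0=\infty$ and $1/\infty=0$. A phase that never triggers the restart rule reaches $u_J\ge L$, so it lasts at least $T$ rounds.

**The test.** The clock $u$ measures logarithmic time, and it advances only after calm audits. A wrong list therefore survives only if fresh data keep agreeing with a wrong reference. A discrepancy in any item stops the clock, which is why (1) is a sum.

**The clock.** An efficient algorithm can afford one audit per unit of logarithmic time. False alarms occur at a small constant rate, so waiting exactly one unit after each calm audit would overspend by a constant factor. The dyadic capacities let the clock regain the lost time at every scale. They also prevent $n$ consecutive audits from advancing it by more than $n+O(\sqrt n)$.

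## 4 Theoretical Analysis

Write $\psi(w)=\sqrt w\,\log^2(w+2)$.

**Theorem 1.** For every $\mu\in\Theta$, CascadeAudit has the following properties.

- (a) Without corruption, $\mathrm{Reg}(T)\le(c^*(\mu)+o(1))L$.
- (b) Under every attack of any length $C$, $\mathbb E H=O(C+L)$, and hence $\mathrm{Reg}(T)=O(C+L)$.
- (c) $F_\mu(x)\le x^{-\rho_*(\mu)+o(1)}$ as $x\to\infty$.
- (d) For a hidden disguise, $F_{\nu,\mu}(x)\le x^{-\rho(\nu,\mu)}e^{c\psi(\log x)}$ for all large $x$. For a visible disguise, $F_{\nu,\mu}(x)$ decays faster than every power of $x$.

**Proof sketch.** The first lemma shows that the clock runs at the right speed.

**Lemma 1.** (a) Any $n$ consecutive increments $\omega_i$ sum to at most $n+7\sqrt n$. (b) Suppose the bits in a phase are independent with means $\nu\in[0,1]^K$. Conditionally on any reference with $\|r-\nu\|_\infty\le\varepsilon$, the restart rule is triggered with probability $O(L^{-1/6})$.

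For a constant $\Lambda\ge1$, measure the evidence that one audit gives against the reference by

$$
I_\Lambda(r)=\sum_k\min\{b_k,\Lambda\}\,\mathrm{kl}(r_k,\mu_k).
$$

This does not depend on $T$ once $B>\Lambda$. Every reference is either harmless or yields substantial evidence.

**Lemma 2.** For each $\gamma\in(1,\rho_*(\mu))$ there is $\Lambda$ such that every $r\in[0,1]^K$ satisfies at least one of the following:

- (i) $A=S^*(\mu)$ and $b_k\le\Lambda$ for all $k\notin A$;
- (ii) $I_\Lambda(r)\ge\gamma$.

Now fix an attack of length $C\ge0$. The *current phase* is the one containing round $C$, or the first phase if $C=0$. For the analysis we run every phase to its end, on clean feedback if it goes past $T$. Let $i_0$ be the number of audits of the current phase begun by round $C$. Let $\ell$ be the largest $n\ge1$ such that audit $i_0+n$ takes place and is calm, with $\ell=0$ if there is none.

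**Lemma 3.** For each $\Lambda$ there are $c$ and $\eta_T\to0$ with the following property. Conditionally on the history before audit $i_0+1$, if $I_\Lambda(r)\ge1$, then

$$
\Pr(\ell\ge n)\le\exp\big(-(I_\Lambda(r)-\eta_T)\,n+c\psi(n)\big)\qquad\text{for all }n\ge1.
$$

**Lemma 4.** The current phase has at most $e^2\max\{C,1\}\,e^{\ell+7\sqrt\ell}$ exploitation rounds. It makes at most $KB(\ell+G+7\sqrt J+3)$ probes after round $C$.

Thus $H>xC$ essentially requires $\ell\ge\log x$, which has probability about $x^{-I_\Lambda(r)}$. Since $\rho_*>1$, the resulting delay has finite mean. The same fact controls a reference that is wrong by chance, and this gives (a). Appendices A and B contain the full proofs.

We turn to lower bounds. Let $N_k$ be the number of rounds in which item $k$ is shown.

**Theorem 2.** Let $\nu$ be a hidden disguise of $\mu$. Suppose that on the uncorrupted instance $\nu$ an algorithm satisfies $\mathbb E N_k\le(a_k+o(1))L$ for all $k\notin S^*(\nu)$. Attack $\mu$ with the disguise $\nu$ for $C=\lceil e^U\rceil$ rounds, where $U$ is uniform on $[2\log L,L]$. Then for every $x>0$,

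$$
\liminf_{T\to\infty}\Pr(H>xC)\ \ge\ (1+x)^{-\sum_{k\notin S^*(\nu)}a_k\,\mathrm{kl}(\nu_k,\mu_k)}.
$$

In particular, every efficient algorithm satisfies, for every hidden disguise $\nu\in\Theta$,

$$
F_{\nu,\mu}(x)\ge(1+x)^{-\rho(\nu,\mu)},\qquad \liminf_{T\to\infty}\mathbb E\Big[\frac HC\Big]\ge\frac1{\rho(\nu,\mu)-1},\qquad F_\mu(x)\ge(1+x)^{-\rho_*(\mu)}.
$$

The correction factor in Theorem 1(d) cannot be removed, even if there are only two candidates for the truth.

**Theorem 3.** Let $\nu\in\Theta$ and $k\notin S^*(\nu)$. Obtain $\mu^1,\mu^2\in\Theta$ by raising $\nu_k$ to two different values above $\nu_{(d)}$. There is $c>0$ such that every efficient algorithm satisfies, for all large $x$,

$$
\max_{j=1,2}\ x^{\rho(\nu,\mu^j)}F_{\nu,\mu^j}(x)\ \ge\ e^{c\sqrt{\log x}}.
$$

**Discussion.**

(i) *Uncorrupted setting.* Optimal recovery costs nothing in the leading regret term. The exploration that efficiency already requires is enough, if it is spread over time and tested suitably.

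(ii) *Corrupted setting.* By Theorem 2, no algorithm with logarithmic regret recovers in $o(C)$ rounds from hidden disguises, however often it updates. CascadeAudit ignores the feedback from exploitation rounds and is still optimal in exponent. What matters is how the evidence is used. Consider an attack that suppresses all clicks outside a target list. When the click probabilities are close together, (1) is close to $K-d$. The exponent of CascadeKL-UCB is then at most about one (Appendix C).

(iii) *Scope.* The results are asymptotic for a fixed instance. The constants depend on the gaps and are not optimized, and we report no experiments. The guarantees concern attacks that end by round $C$. They do not cover a budget spread over the whole horizon, where an adversary who sees the action can defeat any algorithm with logarithmic regret [15].

## 5 Conclusion

For efficient cascading bandit algorithms, the damage from an attack can outlast it by a time proportional to its length. We determined the optimal tail exponent of this delay for arbitrary attacks and for hidden disguises, and attained these exponents with a single efficient algorithm. Two questions remain: whether the same guarantees hold without knowledge of $T$, and what the smallest achievable value of $\mathbb E[H/C]$ is.

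## A Proof of Lemmas 1–4

### A.1 Lemma 1

**(a)** By construction, the *load* $\sum_{i\in D}\omega_i$ of a dyadic interval never exceeds its capacity. An interval of $n$ integers is a disjoint union of dyadic intervals, at most two of each size. Their total capacity is at most $n+2\sqrt n/(1-2^{-1/2})\le n+7\sqrt n$.

**(b)** Condition on $r$, and run all $J$ audits regardless of the restart rule. The data of different audits are independent.

Call a window of $n$ consecutive audits *deviant* if, for some item $k$, its $m$ probes and $s$ clicks satisfy $|s-m\nu_k|>\sqrt{m\,g(n)}$. By Hoeffding's inequality this has probability at most

$$
p_n=2Ke^{-2g(n)}=n^{-6}/1000.
$$

Call an index *good* if no deviant window ends at it. All indices above $J$ are good. Since $\|r-\nu\|_\infty\le\varepsilon$, every good audit is calm.

*Step 1: reduction to a covering problem.* For dyadic $D$, let $f(D)$ be the least total capacity of a family of dyadic subintervals covering the good indices of $D$. Put $Y(D)=\mathrm{cap}(D)-f(D)\ge0$. Let $R$ be the smallest dyadic interval containing $\{1,\dots,J\}$, so $|R|<2J$.

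Each calm audit lies in an interval whose load equals its capacity, namely one attaining the minimum that defines $\omega_i$. An interval strictly containing $R$ has the load of $R$ and a larger capacity, so it is not of this kind. The maximal intervals of this kind are therefore disjoint subintervals of $R$. They cover the calm audits and have total capacity at most $u_J$.

The indices of $R$ above $J$ can be covered at cost at most $|R|-J+7\sqrt J$. Hence $f(R)\le u_J+|R|-J+7\sqrt J$, and so $u_J\ge J-7\sqrt J-Y(R)$. Applying part (a) to audits $i+1,\dots,J$ gives

$$
u_i\ge i-14\sqrt J-Y(R)\qquad\text{for all }i\le J. \tag{3}
$$

*Step 2: variance.* Changing the status of one index changes $f(D)$ by at most $2$. Let $Q_j$ count the deviant windows that contain $j$ and end in $D$. Resampling audit $j$ changes $f(D)$ by at most $2(Q_j+Q_j')$, where $Q_j'$ is the count after resampling.

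Put $\sigma=\sum_n n\sqrt{p_n}<0.053$. Minkowski's inequality gives $\|Q_j\|_2\le\sigma$ and $\sum_j\|Q_j\|_2\le\sigma|D|$. By the Efron–Stein inequality,

$$
\operatorname{Var}Y(D)\le8\sum_j\|Q_j\|_2^2\le8\sigma^2|D|\le(0.15)^2|D|.
$$

*Step 3: mean.* We show by induction that $\mathbb EY(D)\le\sqrt{|D|}/4$. For a singleton, $\mathbb EY\le2\sum_np_n<1/4$. If $D$ has halves $D'$ and $D''$, then $f(D)=\min\{\mathrm{cap}(D),f(D')+f(D'')\}$. Equivalently,

$$
Y(D)=\Big(Y(D')+Y(D'')-(\sqrt2-1)\sqrt{|D|}\Big)^+.
$$

By induction, $\mathbb EY(D')+\mathbb EY(D'')\le\frac{\sqrt2}4\sqrt{|D|}<(\sqrt2-1)\sqrt{|D|}$. So $\mathbb EY(D)$ is at most the sum of the two standard deviations, which is at most $0.15\sqrt{2|D|}<\sqrt{|D|}/4$.

By (3), a restart requires $Y(R)>G-14\sqrt J$. Markov's inequality bounds this probability by $O(\sqrt J/G)=O(L^{-1/6})$. ∎

### A.2 Lemma 2

For $0\le v\le y<1$,

$$
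\mathrm{kl}(v,y)=\int_0^y\Big(1-\frac vs\Big)^+\frac{ds}{1-s}.
$$

The weight $(1-v/s)^+$ is nondecreasing in $s$. Hence its average $\mathrm{kl}(v,y)/\mathrm{kl}(0,y)$ is nondecreasing in $y$.

Write $p=\mu_{(d)}$ and $q=\mu_{(d+1)}$. Choose $z\in(q,p)$ with $\mathrm{kl}(0,p)/\mathrm{kl}(0,z)\ge\gamma$.

Suppose first that $A\ne S^*(\mu)$. Pick $i\in A\setminus S^*(\mu)$ and $k\in S^*(\mu)\setminus A$. If $r_i>z$, then $I_\Lambda(r)\ge\Lambda\,\mathrm{kl}(z,q)$. Otherwise $r_k\le\theta\le z$, and there are two cases. If $b_k\ge\Lambda$, then $I_\Lambda(r)\ge\Lambda\,\mathrm{kl}(z,p)$. If $b_k<\Lambda$, then

$$
I_\Lambda(r)\ge\frac{\mathrm{kl}(r_k,\mu_k)}{\mathrm{kl}(r_k,\theta)}\ge\frac{\mathrm{kl}(r_k,p)}{\mathrm{kl}(r_k,z)}\ge\frac{\mathrm{kl}(0,p)}{\mathrm{kl}(0,z)}\ge\gamma.
$$

So (ii) holds once $\Lambda$ is large.

Suppose next that $A=S^*(\mu)$ but $b_k>\Lambda$ for some $k\notin A$. Then $\mathrm{kl}(r_k,\theta)<1/\Lambda$. For large $\Lambda$, Pinsker's inequality gives $\theta-r_k\le(p-q)/3$. Take $i\in A$ with $r_i=\theta$. Since $\mu_i-\mu_k\ge p-q$, one of $|r_i-\mu_i|$ and $|r_k-\mu_k|$ is at least $(p-q)/3$. Both items have weight $\Lambda$ in $I_\Lambda$. Thus $I_\Lambda(r)\ge2\Lambda(p-q)^2/9\ge\gamma$ for large $\Lambda$. ∎

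### A.3 Lemma 3

Audits $i_0+1,\dots,i_0+n$ are uncorrupted. Given the past, they contain a deterministic number $m_k\ge nb_k-1$ of independent probes of each item $k$. If the last of these audits is calm, each empirical mean lies within $\varepsilon+\sqrt{g(n)/m_k}$ of $r_k$.

By the Chernoff bound and independence, this has probability at most $\exp(-\sum_k\Phi_k(m_k))$. Here $\Phi_k(0)=0$ and

$$
\Phi_k(m)=m\,\min\Big\{\mathrm{kl}(z,\mu_k):z\in[0,1],\ |z-r_k|\le\varepsilon+\sqrt{g(n)/m}\Big\}.
$$

The function $\Phi_k$ is nondecreasing in real $m$. We may therefore replace $m_k$ by $m_k'=(n\min\{b_k,\Lambda\}-1)^+\le\Lambda n$.

Let $\varphi(\delta)=\delta\log(e/\delta)$ for $\delta\le1$, and $\varphi(\delta)=1$ for $\delta>1$. This function is nondecreasing and subadditive. The binary entropy $h$ satisfies $|h(z)-h(z')|\le h(|z-z'|)\le\varphi(|z-z'|)$. Since $\mathrm{kl}(z,\mu_k)+h(z)$ is affine in $z$, we get $|\mathrm{kl}(z,\mu_k)-\mathrm{kl}(z',\mu_k)|\le c\varphi(|z-z'|)$.

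For $0<m\le\Lambda n$, treating $m\le g(n)$ and $m>g(n)$ separately gives

$$
m\,\varphi\big(\sqrt{g(n)/m}\big)\le g(n)+\sqrt{\Lambda n\,g(n)}\,\log\big(e\sqrt{\Lambda n}\big)\le c\psi(n).
$$

Consequently $\sum_k\Phi_k(m_k')\ge(I_\Lambda(r)-\eta_T)n-c\psi(n)$, where $\eta_T=cK\Lambda\varphi(\varepsilon)\to0$.

It remains to sum over audits $i_0+n+j$ for $j\ge0$. We have $I_\Lambda(r)-\eta_T\ge1/2$ and $\psi(n+j)\le c(\psi(n)+\psi(j))$. The series $\sum_je^{-j/2+c\psi(j)}$ converges, so the claim follows after enlarging $c$. ∎

### A.4 Lemma 4

If $i_0\ge1$, the $\lfloor e^{u_{i_0-1}}\rfloor-1$ exploitation rounds preceding audit $i_0$ number at most $C-2$. Thus $e^{u_{i_0-1}}\le C$. Since $\omega_{i_0}\le2$, we have $e^{u_{i_0}}\le e^2\max\{C,1\}$, which also holds when $i_0=0$.

By Lemma 1(a), the next $\ell$ audits advance the clock by at most $\ell+7\sqrt\ell$. Later audits do not advance it. This proves the first claim.

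After audit $i_0+\ell$, the lag $i-u_i$ is at least $-7\sqrt J$. Each later audit increases it by one, so there are at most $G+7\sqrt J+1$ later audits. The reference step and each audit use at most $KB$ probes. Counting also the reference step, audit $i_0$ and the $\ell$ audits after it gives the second claim. ∎

## B Proof of Theorems 1–3

### B.1 Theorem 1

Fix $\gamma\in(1,\rho_*(\mu))$ and take $\Lambda$ from Lemma 2.

*One phase.* In case (i) of Lemma 2, the current phase has at most $KB+K\Lambda J=O(L)$ bad rounds. In case (ii), we have $\gamma-\eta_T\ge(1+\gamma)/2>1$, so Lemma 3 gives $\mathbb Ee^{\ell+7\sqrt\ell}=O(1)$. By Lemma 4, the expected number of rounds of the phase after $C$ is then $O(C+1+BG)$, and $BG=o(L)$. In both cases,

$$
\mathbb E[\text{bad rounds of the current phase after round }C\mid r]=O(C+L). \tag{4}
$$

**(a)** Consider an uncorrupted phase. By Hoeffding's inequality, $\|r-\mu\|_\infty>\varepsilon$ has probability at most $2Ke^{-2B\varepsilon^2}=o(1)$. By (4) with $C=0$, this event contributes $o(L)$ to the expected regret of the phase.

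Otherwise $r$ orders the items correctly. Exploitation and probes of items in $A$ then cost nothing. Each $k\notin A$ is probed at most $Jb_k=(1+o(1))L/\mathrm{kl}(\mu_k,\mu_{(d)})$ times in audits, at cost $\pi\Delta_k$ each. The reference step costs at most $KB=o(L)$. So one phase has expected regret at most $(c^*(\mu)+o(1))L$.

Uncorrupted phases are independent and identically distributed. By Lemma 1(b), each lasts at least $T$ rounds with probability $1-o(1)$. The expected number of phases begun is therefore $1+o(1)$, and Wald's identity gives (a).

**(b)** Phases after the current one are uncorrupted. By the proof of (a), they contribute $O(L)$ bad rounds in expectation. Adding (4) bounds $\mathbb EH$. The first $C$ rounds cost at most $C$.

**(c)** Let $C\ge L^2$. The probes of the current phase and the bad rounds of later phases together have expectation at most $KB(J+1)+O(L)=o(L^2)$. They exceed $C$ with probability $o(1)$, uniformly in $C$ and the attack.

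Otherwise, $H>xC$ requires $A\neq S^*(\mu)$ and more than $(x-1)C$ exploitation rounds in the current phase. By Lemma 4, this forces $\ell+7\sqrt\ell>w$, where $w=\log(x-1)-2$. Hence $\ell\ge w-7\sqrt w$.

When $A\ne S^*(\mu)$, Lemma 2 gives $I_\Lambda(r)\ge\gamma$. Applying Lemma 3 and letting $T\to\infty$ yields, for large $x$,

$$
F_\mu(x)\le\exp\big(-\gamma\log x+c\psi(\log x)\big). \tag{5}
$$

Since $\gamma<\rho_*(\mu)$ was arbitrary, (c) follows.

**(d)** The first $C$ rounds have the law of an uncorrupted run on $\nu$, and $C\ge KB$. By Hoeffding's inequality and Lemma 1(b), with probability $1-o(1)$ the current phase is the first phase and $\|r-\nu\|_\infty\le\varepsilon$.

On this event $A=S^*(\nu)$, and $I_\Lambda(r)=I_\Lambda(\nu)+o(1)$ for each fixed $\Lambda$. When $I_\Lambda(\nu)>1$, the argument for (5) therefore bounds $F_{\nu,\mu}$ with $I_\Lambda(\nu)$ in place of $\gamma$.

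For a hidden disguise, $I_\Lambda(\nu)=\rho(\nu,\mu)$ once $\Lambda$ is large. This exceeds one, because some $k\notin S^*(\nu)$ has $\mu_k>\nu_{(d)}$. For a visible disguise, $I_\Lambda(\nu)\to\infty$ as $\Lambda\to\infty$. ∎

### B.2 Theorem 2

We use the following data-processing inequality, valid for any event $\mathcal E$:

$$
\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-h(P(\mathcal E)). \tag{6}
$$

Histories are enlarged to include the possibly corrupted bits of all displayed items.

*The general bound.* Fix $y>1+x$. Consider the joint law of $C$ and the history up to round $\min\{\lfloor yC\rfloor,T\}$. Let $Q$ be this law under the attack on $\mu$. Let $P$ be this law on the uncorrupted instance $\nu$, with $C$ drawn independently of the run.

If $C<t\le yC$, then $\log(t/y)-L^{-2}\le U<\log t$. So for every round $t$,

$$
\Pr(C<t\le yC)\le\frac{\log y+L^{-2}}{L-2\log L}.
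$$

Let $N_k'$ count the displays of $k$ in $(C,yC]$. By independence, for $k\notin S^*(\nu)$,

$$
\mathbb E_PN_k'\le a_k\log y+o(1). \tag{7}
$$

The two laws agree up to round $C$, and $\nu=\mu$ on $S^*(\nu)$. The chain rule gives

$$
\mathrm{KL}(P\|Q)\le\log y\sum_{k\notin S^*(\nu)}a_k\,\mathrm{kl}(\nu_k,\mu_k)+o(1).
$$

Let $\mathcal E$ be the event that $yC\le T$ and more than $xC$ rounds of $(C,yC]$ show $S^*(\nu)$. Under $P$, the expected total number of rounds showing any other set is $O(L)$. Since $(y-1-x)C\ge(y-1-x)L^2$ and $\Pr(yC\le T)\to1$, we have $P(\mathcal E)\to1$. Under $Q$, the event $\mathcal E$ implies $H>xC$. Apply (6) and let $y\downarrow1+x$.

*Efficient algorithms.* Let $\nu\in\Theta$. We show that $a_k=1/\mathrm{kl}(\nu_k,\nu_{(d)})$ is admissible, by the Lai–Robbins argument.

Raise $\nu_k$ to a value $p>\nu_{(d)}$, staying in $\Theta$. The event $\{N_k\le T/2\}$ has probability $1-O(L/T)$ under $\nu$ and $O(L/T)$ under the new instance. By (6), $\mathrm{kl}(\nu_k,p)\,\mathbb E_\nu N_k\ge(1-o(1))L$. Letting $p\downarrow\nu_{(d)}$ gives $\mathbb E_\nu N_k\ge(a_k-o(1))L$.

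Now take $\pi$ and $\Delta_k$ for the instance $\nu$, and let $p^*=\pi(1-\nu_{(d)})$ be the optimal no-click probability. A list $S$ has no-click probability at least

$$
p^*\prod_{k\in S\setminus S^*(\nu)}\Big(1+\frac{\Delta_k}{1-\nu_{(d)}}\Big)\ \ge\ p^*+\pi\sum_{k\in S\setminus S^*(\nu)}\Delta_k.
$$

Thus $\mathrm{Reg}(T)\ge\pi\sum_{k\notin S^*(\nu)}\Delta_k\,\mathbb E_\nu N_k$. Together with efficiency and the lower bounds just proved, this forces $\mathbb E_\nu N_k=(a_k+o(1))L$ for each such $k$.

The random length $C$ always lies in $[L^2,T]$, so the bound on $F_{\nu,\mu}$ follows. Integrating over $x$ and using Fatou's lemma gives the bound on $\mathbb E[H/C]$.

Finally, obtain $\nu\in\Theta$ from $\mu$ by lowering the $d$-th best item to a small value $z>0$. This is a hidden disguise with $\rho(\nu,\mu)=\mathrm{kl}(z,\mu_{(d)})/\mathrm{kl}(z,\mu_{(d+1)})$. Letting $z\downarrow0$ gives the bound on $F_\mu$. ∎

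### B.3 Theorem 3

Use $P$ and $\mathcal E$ from B.2 with $y=x+2$. Let $Q_j$ be the attacked law for $\mu^j$. Expectations are under $P$, and $o(1)$ refers to $T\to\infty$ with $x$ fixed.

Put $N=N_k'$ and $n=\log y/\mathrm{kl}(\nu_k,\nu_{(d)})$, so that $\mathbb EN\le n+o(1)$ by (7). Let $W_m$ be the sum of the first $m$ centered bits $X_k-\nu_k$ at displays of $k$ after round $C$, extended by fresh bits as needed. Then $N$ is a bounded stopping time for the random walk $W$, in the filtration that also contains all other randomness. In particular $M=W_N$ satisfies $\mathbb EM=0$ and $\mathbb EM^2\le\mathbb EN$.

The likelihood ratio is $dQ_j/dP=\exp(\beta_jM-\kappa_jN)$, where

$$
\beta_j=\log\frac{\mu^j_k(1-\nu_k)}{\nu_k(1-\mu^j_k)}>0,\qquad\kappa_j=\mathrm{kl}(\nu_k,\mu^j_k)=\log\mathbb Ee^{\beta_j(X_k-\nu_k)}.
$$

The cumulant function is strictly convex and vanishes at zero. So $\kappa_1/\beta_1\ne\kappa_2/\beta_2$.

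Suppose that $F_{\nu,\mu^j}(x)<e^{\Gamma}y^{-\rho(\nu,\mu^j)}=e^{\Gamma-\kappa_jn}$ for both $j$, where $\Gamma\ge1$. Put $Z_j=\beta_jM-\kappa_j(N-n)$. For large $T$,

$$
\mathbb E[e^{Z_j}1_{\mathcal E}]=e^{\kappa_jn}Q_j(\mathcal E)\le e^\Gamma.
$$

Jensen's inequality gives $\mathbb E[Z_j^+1_{\mathcal E}]\le\log(1+e^\Gamma)\le\Gamma+1$.

Since $P(\mathcal E)\to1$ and $\mathbb EM^2$ is bounded, $\mathbb E[|M|1_{\mathcal E^c}]=o(1)$. It follows that $\mathbb E[Z_j1_{\mathcal E}]\ge-o(1)$, and hence $\mathbb E[|Z_j|1_{\mathcal E}]\le5\Gamma$.

The variables $Z_1,Z_2$ are linearly independent combinations of $M$ and $N-n$. Solving for the latter gives

$$
\mathbb E|M|\le c_1\Gamma+o(1),\qquad P(N<n/2)\le2c_1\Gamma/n+o(1).
$$

Let $m=\lfloor n/2\rfloor$. Optional stopping gives $\mathbb E|W_{N\wedge m}|\le\mathbb E|M|$. Given $N<m$, the increment $W_m-W_N$ has conditional second moment at most $m$. Therefore

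$$
\mathbb E|W_m|\le\mathbb E|M|+\sqrt m\,P(N<m)\le3c_1\Gamma+o(1).
$$

By the central limit theorem, $\mathbb E|W_m|\ge c_2\sqrt n$ for large $n$. Thus $\Gamma\ge c_2\sqrt n/(3c_1)$, and the supposition fails when $\Gamma$ is half this value. Since $n$ is of order $\log x$ and $y/x\to1$, the theorem follows. ∎

## C CascadeKL-UCB Does Not Attain the Optimal Exponent

CascadeKL-UCB [1] shows the $d$ items with the largest indices

$$
U_k(t)=\max\{q\ge\hat\mu_k:n_k\,\mathrm{kl}(\hat\mu_k,q)\le\lambda(t)\},\qquad\lambda(t)=\log t+3\log\log t.
$$

Here $n_k$ counts the observations of $k$, and $\hat\mu_k$ is their mean. We allow any ordering of the list based on the past.

**Proposition 1.** Let $A\ne S^*(\mu)$ be a set of $d$ items and let $\theta=\min_{i\in A}\mu_i$. Let $\nu$ equal $\mu$ on $A$ and zero elsewhere. For each $k\in S^*(\mu)\setminus A$, CascadeKL-UCB satisfies

$$
F_{\nu,\mu}(x)\ge c\,x^{-\mathrm{kl}(0,\mu_k)/\mathrm{kl}(0,\theta)}\qquad(x\ge1)
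$$

for some $c>0$.

This exponent is one of the $K-d$ terms of $\rho(\nu,\mu)$. All these terms tend to one as the entries of $\mu$ approach a common value in $(0,1)$.

*Proof.* Take $C=\lceil L^2\rceil$, $y=x+2$ and $\kappa=\mathrm{kl}(0,\theta)$. "Whp" means with probability tending to one as $T\to\infty$.

The observations of each $i\in A$ are i.i.d. with mean $\mu_i$ throughout. By the law of the iterated logarithm, whp $U_i(t)\ge\mu_i$ for all $i\in A$ and $t\ge\sqrt C$. On this event, an item $j\notin A$ with only zero observations has index $1-e^{-\lambda(t)/n_j}$, so it can be shown at such a time $t$ only if

$$
n_j\le\lambda(t)/\kappa. \tag{8}
$$

Every displayed item is observed with conditional probability at least $\pi_0=\prod_j(1-\mu_j)$. So the expected number of displays up to round $C$ of items with $n_j\le\lambda(C)/\kappa$ is $O(\log C)$. Hence whp $A$ is shown in all but $2\sqrt C$ of the first $C$ rounds.

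It follows that whp each item of $A$ has at least $\pi_0C/4$ observations by round $C/2$. The item with mean $\theta$ then has index at most $\theta+C^{-1/3}$ throughout $[C/2,C]$. In some round of this interval $A$ is shown, so $U_k\le\theta+C^{-1/3}$ in that round. Therefore, whp, after round $C$,

$$
n_k\ge\frac{\lambda(C/2)}{\mathrm{kl}(0,\theta+C^{-1/3})}\ge\frac{\lambda(C)}\kappa-c_1.
$$

For large $C$ we have $\lambda(yC)\le\lambda(C)+\log y+1$. Put $m=\lceil(\log y+1)/\kappa+c_1\rceil+1$. The next $m$ observations of $k$, extended by fresh bits if needed, are all zero with probability

$$
(1-\mu_k)^m\ge c\,x^{-\mathrm{kl}(0,\mu_k)/\kappa}.
$$

Once these zeros are observed, (8) excludes $k$ through round $yC$. The expected number of displays of $k$ before that point is at most $m/\pi_0$, so whp there are fewer than $C-1$. Every other round in $(C,yC]$ omits $k$ and is bad. Thus $H>xC$ with probability at least $(1-\mu_k)^m-o(1)$. ∎
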